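# Possible Ancestors Are Not All You Need: Lossless Pruning for Targeted Causal Effect Estimation With Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted causal discovery saves work by discarding the definite non-ancestors of the target variables. Without latent confounders, this costs no statistical efficiency. We determine exactly which variables can be discarded when latent confounders are allowed and only the partial ancestral graph (PAG) is known. For discrete data and any effect of a treatment on an outcome that is identifiable from the PAG, we give a polynomial-time graphical criterion for the unique smallest set of variables that always preserves the efficiency bound. Confounding obeys an all-or-nothing rule: if the effect depends on one node of a group linked by bidirected edges of the PAG, then the whole group and all its parents are needed. These variables can be arbitrarily far from the targets, and can be descendants of the outcome that belong to no valid adjustment set. Dropping any one of them can multiply the efficiency bound by an arbitrarily large factor.

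## 1 INTRODUCTION

When the causal graph is unknown and only a few effects matter, we would like to remove irrelevant variables before doing any expensive work. Schubert et al. (2025) call this task *targeted causal effect estimation with an unknown graph*. Their method, SNAP, keeps only the possible ancestors of the targets. Two facts justify this. The other variables do not help to learn the graph over the possible ancestors, and they do not help to estimate the effects (Guo et al., 2023).

Both facts assume causal sufficiency, and Schubert et al. leave latent confounding to future work. With latent confounders, it is known that adjusting for certain non-ancestors can reduce variance (Runge, 2021). However, adjustment is only one way to use the data, and some identifiable effects have no adjustment set. To decide what is safe to prune, we need to know which variables lower the variance of the best estimator. Guo et al. (2023) answer this for directed acyclic graphs (DAGs) without hidden variables, starting from an explicit formula for the efficient influence function. With hidden variables, this function is in general the solution of an exponentially large linear system, and to our knowledge no graphical criterion was known.

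We give such a criterion. Our contributions are:

- We show that each PAG has a canonical statistical model, which captures exactly the equality constraints shared by all causal models compatible with it.
- We characterize, soundly and completely, the variables needed to attain the efficiency bound in this model. A definite non-ancestor of the targets is either useless at every distribution, or its removal can cause an unbounded loss.
- We show that a set closed under possible ancestors and bidirected edges preserves the PAG, identifiability and the efficiency bound. Such sets can replace the possibly ancestral sets of SNAP.

## 2 PRELIMINARIES

An acyclic directed mixed graph (ADMG) $G$ over $\mathbf V$ has directed and bidirected edges and no directed cycle. We write $Pa$ and $An$ for parents and ancestors, counting each node as its own ancestor. We write $Fa(\mathbf B)=\mathbf B\cup Pa(\mathbf B)$, and $G|_{\mathbf B}$ for an induced subgraph. A set is *ancestral* if it contains its ancestors. A *sink* of $\mathbf B$ is a node of $\mathbf B$ with no child in $\mathbf B$.

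Nodes joined by a bidirected edge are *spouses*. A set is *connected* if it is connected by bidirected edges between its own nodes. The *districts* of $\mathbf B$ are its maximal connected subsets, and the districts of $G$ are those of $\mathbf V$.

A *causal model for $G$* is a structural causal model with hidden variables whose latent projection is $G$. Mechanisms may ignore some of their inputs. Observed variables have finitely many states, at least two, and observational distributions $p$ are strictly positive. Hidden variables are unrestricted, and there is no selection bias.

A path is *inducing* if each inner node is a collider and an ancestor of an endpoint. A walk with this property contains an inducing path between its endpoints. A maximal ancestral graph (MAG) is an ADMG in which no node is an ancestor of a spouse and no inducing path joins non-adjacent nodes. Each ADMG determines a MAG with the same m-separations and ancestral relations. Independence tests identify the Markov equivalence class of this MAG. The PAG $\mathcal P$ shows the edge marks common to the class, with circles for the others. An ADMG, or a causal model for it, is *compatible* with $\mathcal P$ if its MAG is in the class.

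We call a MAG in the class *canonical* if all its bidirected edges are bidirected in $\mathcal P$. These are the loyal equivalent graphs of Zhang and Spirtes (2005). One is obtained by turning each $\circ\!\!\to$ into $\to$ and orienting the $\circ\!\!-\!\!\circ$ edges without cycles or unshielded colliders (Zhang, 2008).

The effect of $X$ on $Y$ is *identifiable from $\mathcal P$* if one rational formula in $p$ gives $P(y\mid do(x))$ in all compatible causal models. Jaber et al. (2019) show how to decide this.

The *reachable* sets of $G$ are obtained from $\mathbf V$ by repeatedly deleting a sink or passing to a district. The *nested Markov model* $\mathcal N(G)$ consists of all $p$ for which there are positive functions $q_{\mathbf B}$, indexed by reachable sets, with $q_{\mathbf V}=p$, $q_\emptyset=1$ and:

- **(K1)** $q_{\mathbf B}$ depends only on the values of $Fa(\mathbf B)$.
- **(K2)** $q_{\mathbf B}$ is the product of $q_{\mathbf R}$ over the districts $\mathbf R$ of $\mathbf B$.
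- **(K3)** Summing $q_{\mathbf B}$ over a sink $W$ of $\mathbf B$ gives $q_{\mathbf B\setminus\{W\}}$.

This model is a smooth manifold that encodes all equality constraints of causal models for $G$. App. A states the published results that we use.

## 3 LOSSLESS PRUNING

We fix a PAG $\mathcal P$, a canonical MAG $M$, and an effect of $X$ on $Y$ that is identifiable from $\mathcal P$. Graphical terms refer to $M$ unless stated otherwise. Let $\mathbf A$ be the set of ancestors of $Y$ in $M|_{\mathbf V\setminus\{X\}}$. For several targets, our results apply to each ordered pair with an identifiable effect. All proofs are in App. B.

### 3.1 The Statistical Model of a PAG

Compatible ADMGs can imply different constraints beyond conditional independence. We first show that there is nevertheless a single model in which to measure efficiency.

**Lemma 3.1.** *All canonical MAGs of $\mathcal P$ have the same nested Markov model, denoted $\mathcal N(\mathcal P)$. It contains $\mathcal N(G)$ for every compatible ADMG $G$.*

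Since $M$ is itself compatible, $\mathcal N(\mathcal P)$ imposes exactly the equality constraints that follow from knowing $\mathcal P$.

Let $\psi$ be a linear combination of the probabilities $P(y\mid do(x))$, viewed as a function on $\mathcal N(\mathcal P)$. The scores $s$ of smooth paths through $p$ form the tangent space. The *efficient influence function* is the unique score $\varphi$ with $\partial_s\psi=E[\varphi s]$ for all scores $s$ (van der Vaart, 1998). If we keep only the variables $\mathbf S$, the Cramér–Rao bound is

$$\sigma^2_{\mathbf S}=\sup_s\frac{(\partial_s\psi)^2}{E\big[E(s\mid\mathbf S)^2\big]},$$

where $0/0=0$.

**Definition 3.1.** A set $\mathbf S$ is *lossless* at $p$ if $\sigma^2_{\mathbf S}=\sigma^2_{\mathbf V}$ for every such $\psi$.

The following observation is standard; compare Rotnitzky and Smucler (2020).

**Lemma 3.2.** *We have $\sigma^2_{\mathbf S}\ge\sigma^2_{\mathbf V}=E[\varphi^2]$, with equality iff $\varphi$ is a function of $\mathbf S$.*

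### 3.2 Possible Ancestors Are Not All You Need

**Example 3.1.** Consider the PAG

$$I_1\circ\!\!\to X\leftarrow\!\!\circ\, I_2,\qquad X\to Y\leftrightarrow S\leftrightarrow W,\qquad Y\to W.$$

The effect is $p(y\mid x)$. The node $W$ is a definite child of the outcome, so it is in no valid adjustment set.

Let $X,H_1,H_2,N$ be independent signs with means $0,0,\tfrac12,\lambda$, where $0<\lambda<1$. Let $I_1,I_2$ be independent noise, and set $Y=H_1$, $S=H_1H_2$ and $W=YH_2N$. Half the average treatment effect has influence function $XY$. The separations $X\perp S$ and $X\perp W\mid Y$ make $XS$ and $X(W-\lambda Y/2)$ orthogonal to all scores. Hence

$$XY+\tfrac2\lambda X\big(W-\tfrac\lambda2Y\big)-2XS=\tfrac2\lambda XS(N-\lambda)$$

is also an influence function, and $\sigma^2_{\mathbf V}\le4(1-\lambda^2)/\lambda^2$.

Now let $Y$ copy $X$ with probability $\theta$. The target then equals $\theta$, and without $W$ the Fisher information at $\theta=0$ is $5/3$. So dropping $W$ leaves a bound of at least $3/5$, while the full bound tends to zero as $\lambda\to1$.

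To state how far this extends, define

$$\mathbf I_{\rm conf}=\bigcup\big\{Fa(\mathbf D):\ \mathbf D\text{ is a district of }M,\ |\mathbf D|\ge2,\ \mathbf D\cap\mathbf A\ne\emptyset\big\}.$$

**Theorem 3.1.** *For every $V\in\mathbf I_{\rm conf}$ and every $\gamma>1$, there are finite state spaces, a distribution $p\in\mathcal N(\mathcal P)$ and a linear combination $\psi$ of the $P(y\mid do(x))$ such that*

$$\sigma^2_{\mathbf V\setminus\{V\}}>\gamma\,\sigma^2_{\mathbf V}.$$

The proof does not compute $\varphi$. We show that each arrowhead of a bidirected edge in $\mathcal P$ comes with an independence, and we turn this independence into a statistic whose mean is known to first order. Along a bidirected path from $\mathbf A$ towards $V$, these statistics act as control variates, each cancelling the noise introduced by the previous one. The last one cannot be computed without $V$.

### 3.3 The Complete Criterion

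It remains to treat ancestors outside $\mathbf I_{\rm conf}$. Here the criterion has the same shape as that of Guo et al. (2023) for DAGs. Let $M^F$ be $M$ with an added node $F$ and the edge $F\to X$.

**Definition 3.2.** For $\mathbf K\subseteq Fa(\mathbf A)$, let $Ess(\mathbf K)$ contain $\mathbf K\cap\{X,Y\}$ and each other $W\in\mathbf K$ for which

1. $W$ is m-connected to $F$ given $\mathbf K\setminus\{W\}$ in $M^F$, or
2. $Y\notin\mathbf K$, and $W$ is m-connected to $Y$ given $\mathbf K\setminus\{W,X\}$ in $M|_{\mathbf A}$.

For $V\in\mathbf A\setminus\mathbf I_{\rm conf}$, put $C_0=V$ and list its children in $\mathbf A$ in topological order as $C_1,\dots,C_r$. We call $V$ *redundant* if

$$Ess(Fa(C_{i-1}))=Pa(C_i)\ \text{ for }i=1,\dots,r,\qquad V\notin Ess(Fa(C_r)).$$

The *informative set* is $\mathbf I=\mathbf I_{\rm conf}\cup\{V\in Fa(\mathbf A):V\text{ is not redundant}\}$.

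Computing $\mathbf I$ from $M$ takes $O(|\mathbf V|^2)$ m-separation checks.

**Theorem 3.2.** *The informative set is sound and complete:*

1. *For all finite state spaces, the effect is a function of the marginal distribution of $\mathbf I$, and $\mathbf I$ is lossless at every $p\in\mathcal N(\mathcal P)$.*
2. *There is an $n_0$ such that, whenever each variable has at least $n_0$ states, the following holds at all $p\in\mathcal N(\mathcal P)$ outside a proper algebraic subset: a set is lossless iff it contains $\mathbf I$.*

In particular, $\mathbf I$ does not depend on the choice of $M$. The exceptional subset has lower dimension than the set of distributions generated by causal models for $M$, so part 2 holds at almost all of these distributions.

**Corollary 3.1.** *A definite non-ancestor of $X$ and $Y$ can always be pruned without loss iff it is not in $\mathbf I_{\rm conf}$. Keeping only the possible ancestors of $X$ and $Y$ is always lossless if they include $\mathbf I_{\rm conf}$. Otherwise its worst-case loss is unbounded.*

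This follows from the two theorems, because $Fa(\mathbf A)$ consists of possible ancestors of $Y$. In Example 3.1, $\mathbf I=\{X,Y,S,W\}$. Pruning by ancestry keeps the two useless covariates and discards the two useful ones.

### 3.4 Pruning Before Discovery

SNAP prunes before the graph is fully learned, so the remaining variables must also suffice for discovery. Call $\mathbf V^*$ *closed* if every edge of $\mathcal P$ between $U\in\mathbf V^*$ and $W\notin\mathbf V^*$ is $U\to W$ or $U\circ\!\!\to W$. Equivalently, $\mathbf V^*$ contains its possible ancestors and its spouses in $\mathcal P$.

**Lemma 3.3.** *If $\mathbf V^*$ is closed, then the PAG of the margin over $\mathbf V^*$ is $\mathcal P|_{\mathbf V^*}$. An effect between two nodes of $\mathbf V^*$ is identifiable from $\mathcal P|_{\mathbf V^*}$ iff it is identifiable from $\mathcal P$, and the two efficient influence functions are then equal.*

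We can therefore run a complete discovery algorithm on any closed set containing the targets, and prune to $\mathbf I$ afterwards.

## 4 RELATED WORK

The closest work is Guo et al. (2023), who build on Rotnitzky and Smucler (2020) to characterize the informative variables in a DAG. When $\mathcal P$ has no bidirected edge, $M$ is a DAG and Theorem 3.2 describes the same set. The cancellation behind redundant nodes is due to these authors. Theorem 3.1 has no counterpart in their setting, where non-ancestors are never informative.

Optimal adjustment sets are studied by Henckel et al. (2022) and, with hidden variables, by Smucler et al. (2022) and Runge (2021). Runge's sets contain certain nodes on collider paths and their parents, which anticipates part of $\mathbf I_{\rm conf}$. Schubert et al. (2026) find optimal adjustment sets by local discovery under causal sufficiency, and Liu et al. (2026) find valid ones without it. These results concern adjustment, which cannot use a variable such as $W$ in Example 3.1.

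Bhattacharya et al. (2022) derive efficient influence functions for special classes of ADMGs. Phung and Shpitser (2026) and Nabi et al. (2026) study tangent spaces under ordinary and nested constraints, and Wei (2026) develops efficient estimation in general finite-state nested Markov models. These works describe how to use the constraints of a given graph. We determine from the PAG which variables an efficient estimator must use.

Gains from correlated auxiliary responses go back to Zellner (1962). Drton and Richardson (2008) remove arrowheads to simplify likelihood inference in Gaussian covariance models, much as we use canonical MAGs. Our construction uses additive secret sharing and is related to the parity constructions of Evans (2018, 2021).

## 5 CONCLUSIONS

We characterized the variables needed for efficient estimation of an effect from a PAG. Under latent confounding, pruning must follow bidirected edges as well as ancestry.

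Our results assume finite state spaces and no selection bias. The extreme distributions in Theorem 3.1 satisfy all equality constraints, but we do not show that they satisfy the inequality constraints of hidden variable models. Example 3.1 and the strict losses in Theorem 3.2 do occur in actual causal models. Our bounds treat the PAG as correctly learned, and inference that is uniformly valid over graphs is a separate problem (Zhao, 2026). We also do not address how many independence tests are needed to find a small closed set.

# Supplementary Materials

## A KNOWN RESULTS

**(F1)** The MAG of an ADMG $G$ joins two nodes iff $G$ has an inducing path between them. In a MAG, non-adjacent nodes $N,N'$ are m-separated by $An(\{N,N'\})\setminus\{N,N'\}$ (Richardson and Spirtes, 2002). An independence holds in all causal models for $G$ iff it is an m-separation (Meek, 1995).

**(F2)** The distribution of any causal model for $G$ lies in $\mathcal N(G)$, and every $p\in\mathcal N(G)$ obeys the m-separations of $G$. For a district $\mathbf D$, the function $q_{\mathbf D}$ is rational in the margin of $Fa(\mathbf D)$. For reachable $\mathbf R\subseteq\mathbf D$, the function $q_{\mathbf R}$ is rational in $q_{\mathbf D}$. If the effect is identifiable in $M$, then all districts $\mathbf R$ of $\mathbf A$ are reachable, and the distribution of $\mathbf A$ under $do(x)$ is

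$$q_{\mathbf A}=\prod_{\mathbf R}q_{\mathbf R},\quad\text{evaluated at }X=x \tag{1}$$

(Tian and Pearl, 2002; Richardson et al., 2023). We use (1) on all of $\mathcal N(M)$.

**(F3)** $\mathcal N(G)$ is a manifold, diffeomorphic to an open subset of Euclidean space through a polynomial parametrization (Evans and Richardson, 2019).

**(F4)** Among positive distributions, $\mathcal N(G)$ is defined by polynomial equations. The distributions of causal models with one hidden variable per bidirected edge form a full-dimensional, Zariski dense subset (Evans, 2018). So rational identities that hold in these models hold on $\mathcal N(G)$, and $\mathcal N(G)\subseteq\mathcal N(G')$ when $G$ is a subgraph of $G'$.

**(F5)** The maximal arid projection $G^\dagger$ satisfies $\mathcal N(G^\dagger)=\mathcal N(G)$ (Shpitser et al., 2018; see also Evans, 2021, Sec. 4). By its definition, $G^\dagger$ has at most one edge per pair, keeps the directed edges and ancestral relations of $G$, and joins only pairs with an inducing path in $G$.

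**(F6)** Zhang and Spirtes (2005, Prop. 2, Lemmas 1–2, Thm. 2) show the following.

- (a) Every MAG is equivalent to a canonical MAG that contains all its directed edges.
- (b) Changing $S\to U$ to $S\leftrightarrow U$ in a MAG gives an equivalent MAG if there is no other directed path from $S$ to $U$, every parent of $S$ is a parent of $U$, every spouse of $S$ is a parent or spouse of $U$, and there is no discriminating path $\langle N,Q_1,\dots,Q_k,S,U\rangle$. On such a path, $k\ge1$, each $Q_i$ is a collider and a parent of $U$, and $N$ is not adjacent to $U$.
- (c) Equivalent canonical MAGs are linked by a sequence of reversals of edges $S\to U$ for which $Pa(U)=Fa(S)$ and both nodes have the same spouses. Making such an edge bidirected also gives an equivalent MAG.

**(F7)** Fix a topological order. A distribution obeys all m-separations iff, for every ancestral set $\mathbf B$ with last node $W$, the node $W$ is independent of $\mathbf B\setminus Fa(\mathbf R)$ given $Fa(\mathbf R)\setminus\{W\}$. Here $\mathbf R$ is the district of $\mathbf B$ containing $W$ (Richardson, 2003).

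## B PROOFS

### B.1 Proof for Lemma 3.1

*Containment.* Let $G$ have MAG $M_0$. By (F6a), let $M_1$ be a canonical MAG containing the directed edges of $M_0$. Every arrowhead of $M_1$ is then present in $M_0$. Let $G^+$ have the edges of both $G$ and $M_1$. It is an ADMG with the ancestral relations of $M_1$.

Suppose that $G^+$ has an inducing path between $N$ and $N'$. Replace each edge that comes from $M_1$ by an inducing path of $G$. This preserves arrowheads, because an inducing path can have a tail at an endpoint only if that endpoint is an ancestor of the other. We obtain a walk in $G$ whose inner nodes are colliders in $An_{M_1}(\{N,N'\})$. So $N$ and $N'$ are m-connected given their other $M_1$-ancestors, in $G$ and hence in $M_1$. By (F1), they are adjacent in $M_1$.

By (F5), every adjacency of $(G^+)^\dagger$ is therefore one of $M_1$. Its directed edges agree with $M_1$, because the ancestral relations agree. Its bidirected edges also agree, because it keeps all directed edges of $M_1$. Hence

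$$\mathcal N(G)\subseteq\mathcal N(G^+)=\mathcal N((G^+)^\dagger)\subseteq\mathcal N(M_1).$$

*Uniqueness.* Let canonical MAGs $M_1,M_2$ differ by one reversal of $S\to U$ as in (F6c), and let $M_0$ have $S\leftrightarrow U$ instead. Take a causal model for $M_1$ as in (F4). Instead of reading $S$, let $U$ recompute it from the parents, hidden inputs and noise of $S$. The distribution is unchanged, and the latent projection becomes $M_0$. So $\mathcal N(M_1)\subseteq\mathcal N(M_0)$ by (F4), and $\mathcal N(M_0)\subseteq\mathcal N(M_2)$ by the first part. Symmetry gives equality. ∎

### B.2 Proof for Lemma 3.2

Cauchy–Schwarz gives $\sigma^2_{\mathbf V}=E[\varphi^2]$. If $\varphi$ is a function of $\mathbf S$, then $\partial_s\psi=E[\varphi\,E(s\mid\mathbf S)]$, so $\sigma^2_{\mathbf S}\le E[\varphi^2]$. In general, taking $s=\varphi$ gives $\sigma^2_{\mathbf S}\ge E[\varphi^2]^2/E[E(\varphi\mid\mathbf S)^2]\ge E[\varphi^2]$. The last inequality is strict unless $\varphi$ is a function of $\mathbf S$. ∎

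### B.3 Proof for Theorem 3.1

We first find the required independences in the graph. We then construct the distribution and bound the two variances.

A *gate at $C$* is a pair $(\mathbf R,\mathbf L)$ such that:

- $\mathbf R$ is connected, $C\in\mathbf R$ and $\mathbf L\subseteq Fa(\mathbf R)$;
- every sink of $\mathbf R$ lies in $\mathbf L\cup\{C\}$;
- $\mathbf L$ contains distinct non-adjacent nodes $N,N'$ with $\mathbf L\subseteq An(\{N,N'\})$.

A gate remains a gate if we add a node of $An(\mathbf L)\cap Fa(\mathbf R)$ to $\mathbf L$. It also remains one if we add a spouse of $C$ in $An(\mathbf L)$ to both sets.

**Lemma B.1.** *For every edge $C\leftrightarrow W$ of $M$, there is a gate at $C$ with $W\in\mathbf R\cap\mathbf L$.*

*Proof.* Start with $(S,U)=(C,W)$. While possible, replace $S$ by a parent of $S$ that is a spouse of $U$, or replace $U$ by a child of $U$ that is a spouse of $S$. This stops by acyclicity. The visited nodes form a connected set $\mathbf R'$ whose sinks lie in $\{C,U\}$, and $W\in An(U)$.

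Let $\mathbf Q$ be the district of $Pa(U)\cup\{S\}$ containing $S$. Suppose that some $N\ne U$ has an edge with an arrowhead in $\mathbf Q$ and is not adjacent to $U$. Take $\mathbf L=\{N,U,W\}$ and $\mathbf R=\mathbf R'\cup\mathbf Q$, adding $N$ to $\mathbf R$ if that edge is bidirected. This is the required gate.

Suppose instead that no such $N$ exists. We claim:

> $(*)$ Every $N\neq U$ with an edge into $\mathbf Q$ has an edge into $U$, and every parent of $S$ is a parent of $U$.

Such an $N$ is adjacent to $U$, so suppose $U\to N$. If $N\to Q\in\mathbf Q$, then $U$ is an ancestor of its parent or spouse $Q$. If $N\leftrightarrow Q\in\mathbf Q\setminus\{S\}$, then $Q$ is an ancestor of its spouse $N$. If $N\leftrightarrow S$, another replacement was possible. All three cases are contradictions. Finally, a parent of $S$ cannot be a spouse of $U$, since this also allows a replacement. This proves $(*)$.

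Let $M'$ be $M$ with $S\to U$ in place of $S\leftrightarrow U$. It is acyclic, since $U\notin An(S)$. By $(*)$, its only new ancestral relations go from $S$ to descendants of $U$. A spouse of $S$ in $M'$ has an edge into $U$, so it is not such a descendant. Thus no node of $M'$ is an ancestor of a spouse.

Consider an inducing path of $M'$ between $N$ and $N'$. Its inner nodes are also colliders in $M$. It is inducing in $M$ unless $S$ is an inner node that became an ancestor of an endpoint only in $M'$. In that case $U\in An_M(\{N,N'\})$. Take the maximal segment of inner nodes in $\mathbf Q$ that contains $S$. By $(*)$, each of the two nodes flanking it equals $U$ or has an edge into $U$. A flanking inner node other than $U$ is a spouse of a node of $\mathbf Q$ and lies outside $\mathbf Q$. It is therefore not a parent of $U$, and so is a spouse of $U$. Replacing the segment by $U$, merged with a flanking node equal to $U$ if there is one, gives an inducing walk in $M$. In either case, $N$ and $N'$ are adjacent. So $M'$ is a MAG.

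We check (F6b) in $M'$. There is no other directed path from $S$ to $U$, since $S\notin An_M(U)$. The conditions on parents and spouses follow from $(*)$. On a discriminating path, $S\to Q_k$ is impossible, again because $S\notin An_M(U)$. So all $Q_i$ would lie in $\mathbf Q$, and the first node would contradict $(*)$. Hence $M'$ is equivalent to $M$, contradicting that $S\leftrightarrow U$ is an edge of $\mathcal P$. ∎

**Lemma B.2.** *For every $V\in\mathbf I_{\rm conf}$, there are $C\in\mathbf A$, $m\ge1$, sets $\mathbf L_0=\{C\},\mathbf L_1,\dots,\mathbf L_m$ with $V\in\mathbf L_m$, and connected sets $\mathbf Q_0,\dots,\mathbf Q_{m-1}$ of size at least two, such that:*

1. *$C\in\mathbf Q_0$, and consecutive sets $\mathbf Q_j$ intersect.*
2. *$\mathbf L_j\cup\mathbf L_{j+1}$ is contained in $Fa(\mathbf Q_j)$ and contains all sinks of $\mathbf Q_j$.*
3. *For $j\ge1$, the set $\mathbf L_j$ contains distinct non-adjacent $N,N'$ with $\mathbf L_j\subseteq An(\{N,N'\})$.*
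4. *No set $\mathbf L_j\cup\mathbf L_{j+1}$ is contained in $Pa(C)$.*

*Proof.* Let $\mathbf D$ witness $V\in\mathbf I_{\rm conf}$. Take a shortest bidirected path $C_1\leftrightarrow\dots\leftrightarrow C_{m+1}$ in $\mathbf D$ from a node of $\mathbf A$ to $V$ or a child of $V$. If it has no edge, use instead a walk $C_1\leftrightarrow C_2\leftrightarrow C_3=C_1$, with $m=2$. Put $C=C_1$.

For $1\le j\le m$, we choose a gate $(\mathbf R_j,\mathbf L_j)$ at $C_j$ in which both sets contain $C_{j+1}$ and, if $j>1$, also $C_{j-1}$. For $j=1$, use Lemma B.1. For $j>1$, the two nodes $C_{j\pm1}$ are not spouses. If they are distinct and non-adjacent, take $\mathbf L_j=\{C_{j-1},C_{j+1}\}$ and $\mathbf R_j=\mathbf L_j\cup\{C_j\}$. If they are equal, use Lemma B.1. Otherwise one is a parent of the other. Apply Lemma B.1 to the child and add the parent to both sets. Finally, add $V$ to $\mathbf L_m$.

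Set $\mathbf Q_0=\mathbf R_1$ and $\mathbf Q_j=\mathbf R_j\cup\mathbf R_{j+1}$. Properties 1–3 follow, since $C_j,C_{j+1}\in\mathbf L_j\cup\mathbf L_{j+1}$ for $j\ge1$. Property 4 holds for $j\le1$, because the union contains $C$. If it failed for some $j\ge2$, then $C_j$ and $C_{j+1}$ would be parents of $C$. One of them differs from $X$ and so lies in $\mathbf A$, contradicting the choice of a shortest path. ∎

**Step 1: State spaces.** Take the sets of Lemma B.2 and a directed path $C=T_0\to\dots\to T_k=Y$ in $\mathbf A$. Fix an integer $n\ge2$ and $\varepsilon,\eta\in(0,1)$. Each variable is a tuple of coordinates in $\mathbb Z_n$. It has one dummy coordinate, and one *share* for each $\mathbf L_j$ containing it. For $i\ge1$, the variable $T_i$ also has a *copy* coordinate $w_i$. Let $z_j$ be the sum of the shares for $\mathbf L_j$, and put $w_0=z_0$.

**Step 2: The distribution.** Let $\xi_0,\dots,\xi_m$ be independent centered Gaussians. All have variance one, except that $\xi_m$ has variance $\varepsilon^2$. Put

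$$Z_0=\theta+\xi_0,\qquad Z_j=\xi_j-\xi_{j-1}\quad(1\le j\le m).$$

Discretize each $Z_j$ into $n$ intervals, labeled by $\mathbb Z_n$, that are equally likely at $\theta=0$.

For $\mathbf B\subseteq\mathbf V$, call the link between indices $j$ and $j+1$ *live* if $\mathbf Q_j\subseteq\mathbf B$. For each other link, replace $\xi_j$ in $Z_{j+1}$ by an independent copy. If $C\notin\mathbf B$, also set $\theta=0$. Let $f_{\mathbf B}(z_0,\dots,z_m)>0$ be the density of the resulting labels relative to the uniform distribution. Define

$$q_{\mathbf B}=\frac{f_{\mathbf B}(z_0,\dots,z_m)}{\#\{\text{states of }\mathbf B\}}\prod_{i\ge1:\,T_i\in\mathbf B}\Big((1-\eta)\,n\,\mathbb 1[w_i=w_{i-1}]+\eta\Big).$$

The density $f_{\mathbf B}$ factorizes over maximal runs of indices joined by live links. A run with one index has factor one, except for the run $\{0\}$ when $C\in\mathbf B$, whose factor depends only on $C$. For a longer run, property 1 places its sets $\mathbf Q_j$ in one district $\mathbf R$ of $\mathbf B$. By property 2, its factor depends only on $Fa(\mathbf R)$. This proves (K1) and (K2).

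For (K3), let $W$ be a sink of $\mathbf B$. If $W=T_i$, the next copy factor is absent, and for $i\ge1$ its own copy factor averages to one. Averaging over the shares of $W$ marginalizes each $z_j$ with $W\in\mathbf L_j$. The Gaussians before and after index $j$ are independent. So this marginalization has the same result as cutting the links at $j$, and setting $\theta=0$ if $j=0$. Since $W$ has no child in $\mathbf B$, property 2 shows that a live link has $W\in\mathbf L_j\cup\mathbf L_{j+1}$ iff $W\in\mathbf Q_j$. The result is therefore $q_{\mathbf B\setminus\{W\}}$.

Thus $p_\theta=q_{\mathbf V}$ is a smooth path in $\mathcal N(\mathcal P)$. We evaluate both bounds at $p=p_0$.

**Step 3: Control variates.** Let $g_j(z_j)$ be the conditional mean of $Z_j$ given its label, at $\theta=0$. It has mean zero under the uniform distribution. We claim that every score $s$ at $p$ satisfies

$$E[g_j(z_j)\,s]=0\qquad(1\le j\le m).\tag{2}$$

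Take $N,N'$ from property 3, and let $\mathbf S$ be their other ancestors. By (F1) and (F2), the whole model satisfies $p(N,N',\mathbf S)=p(N,\mathbf S)\,p(N',\mathbf S)/p(\mathbf S)$. Our $p$ depends on the shares for $\mathbf L_j$ only through their sum, and each margin on the right sums out one of them. So in $p(N,N',\mathbf S)$, these shares are uniform and independent of each other and of all other coordinates. Differentiating the factorization gives

$$E(s\mid N,N',\mathbf S)=E(s\mid N,\mathbf S)+E(s\mid N',\mathbf S)-E(s\mid\mathbf S).$$

Each term on the right omits a share of $z_j$, so it is orthogonal to $g_j(z_j)$. This proves (2).

**Step 4: An influence function.** Let $\bar p$ give $\mathbf V\setminus\mathbf A$ the uniform distribution and $\mathbf A$ the conditional distribution (1). Put $\psi_i=E_{\bar p}[g_0(w_i)]$. Our target is $\psi=\psi_k$, the average over $x$ of $E[g_0(w_k)\mid do(x)]$.

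No node of $M$ has a spouse among its ancestors. So summing out the non-ancestors of $T_i$ shows that its conditional distribution given $Pa(T_i)$ is $q_{\{T_i\}}$, under both $p$ and $\bar p$. Throughout the model we therefore have

$$\psi_i=E_{\bar p}\big[E(g_0(w_i)\mid Pa(T_i))\big].\tag{3}$$

At $p_\theta$, the inner mean is $(1-\eta)g_0(w_{i-1})$ for $i\ge1$. For $i=0$ it is a constant $\mu(\theta)$, with $\mu(0)=0$ and $\mu'(0)=E[g_0(z_0)\xi_0]=E[g_0(z_0)^2]$.

Let $r_i=\bar p(Pa(T_i))/p(Pa(T_i))$ and $e_i=g_0(w_i)-(1-\eta)g_0(w_{i-1})$. Differentiating (3) at $p$ gives

$$\partial_s\psi_0=E[r_0\,g_0(z_0)\,s],\qquad\partial_s\psi_i=(1-\eta)\,\partial_s\psi_{i-1}+E[r_i\,e_i\,s].$$

Each $r_i$ is a conditional mean of $\bar p/p=f_{\mathbf A}/f_{\mathbf V}$, so it is bounded independently of $\eta$.

Moreover, $r_0=1$. Indeed, $Pa(C)$ contains no $T_i$, so its density relative to the uniform distribution is the marginal density of those $z_j$ with $\mathbf L_j\subseteq Pa(C)$. By property 4, no two of these indices are consecutive. These $z_j$ are therefore independent and uniform under both $p$ and $\bar p$.

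Together with (2), this gives $\partial_s\psi=E[\rho s]$ for all scores, where

$$\rho=(1-\eta)^k\sum_{j=0}^m g_j(z_j)+\sum_{i=1}^k(1-\eta)^{k-i}r_ie_i.$$

**Step 5: The two bounds.** At $\theta=0$ we have $\sum_jZ_j=\xi_m$, and $g_j(z_j)\to Z_j$ in $L^2$ as $n\to\infty$. Given $\varepsilon$, choose $n$ with $\|\sum_jg_j(z_j)\|_2\le2\varepsilon$ and $\mu'(0)\ge3/4$. Since $\|e_i\|_2=O(\sqrt\eta)$, we can then choose $\eta$ with $\|\rho\|_2\le3\varepsilon$ and $(1-\eta)^k\ge2/3$. Hence $\sigma^2_{\mathbf V}\le9\varepsilon^2$.

Along $p_\theta$, the target has derivative $(1-\eta)^k\mu'(0)\ge1/2$. Since $V\in\mathbf L_m$, the shares of $z_m$ that remain after dropping $V$ are independent noise. So $\mathbf V\setminus\{V\}$ can be simulated from $(Z_0,\dots,Z_{m-1})$ without knowing $\theta$. The partial sums of this vector are $m$ independent Gaussians with mean $\theta$ and variance one. The Fisher information in $\mathbf V\setminus\{V\}$ is thus at most $m$, and $\sigma^2_{\mathbf V\setminus\{V\}}\ge1/(4m)$. Taking $\varepsilon^2<1/(36m\gamma)$ proves the theorem. ∎

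### B.4 Proof for Theorem 3.2

Fix $x,y$ and let $\psi=P(y\mid do(x))$. For $\mathbf K\subseteq Fa(\mathbf A)$, define

$$h_{\mathbf K}(\mathbf k)=\frac{P(Y=y,\ \mathbf K=\mathbf k\mid do(x))}{p(\mathbf k)}.$$

For $\mathbf K'\subseteq\mathbf K$, we have $E(h_{\mathbf K}\mid\mathbf K')=h_{\mathbf K'}$.

**Lemma B.3.** *There is a function $\varphi_{\rm conf}$ of $\mathbf I_{\rm conf}$ such that*

$$\varphi=\varphi_{\rm conf}+\sum_{C\in\mathbf A\text{ without spouses in }M}\big(h_{Fa(C)}-h_{Pa(C)}\big).\tag{4}$$

*Proof.* The factors $q_{\mathbf D}$ of the districts of $M$ vary independently. To see this, choose a member of $\mathcal N(M)$ for each $\mathbf D$, take from it all $q_{\mathbf R}$ with $\mathbf R\subseteq\mathbf D$, and define the other $q_{\mathbf B}$ by (K2). Then (K3) holds, since a sink occurs only in the factor of its own district.

So the tangent space is the sum of the spaces $\mathcal T_{\mathbf D}$ of scores of the $q_{\mathbf D}$, which are functions of $Fa(\mathbf D)$. Varying two factors and taking the mixed derivative of the total mass shows that these spaces are orthogonal. By (F2), the component of $\varphi$ in $\mathcal T_{\mathbf D}$ vanishes unless $\mathbf D$ meets $\mathbf A$. The components with $|\mathbf D|\ge2$ make up $\varphi_{\rm conf}$.

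For $\mathbf D=\{C\}\subseteq\mathbf A$, the space $\mathcal T_{\mathbf D}$ consists of all functions of $Fa(C)$ with mean zero given $Pa(C)$. On it, (1) gives $\partial_s\psi=E[h_{Fa(C)}s]$. The component is thus $h_{Fa(C)}-h_{Pa(C)}$. ∎

**Lemma B.4.** *We have $h_{\mathbf K}=h_{Ess(\mathbf K)}$ on $\mathcal N(M)$. For every $W\in Ess(\mathbf K)$, the function $h_{\mathbf K}$ depends on $W$ in some causal model for $M$, for some $x,y$.*

*Proof.* If $X$ or $Y$ is in $\mathbf K$, then $h_{\mathbf K}$ depends on it through an indicator. Let $W$ be another node of $\mathbf K$. Summing over $y$ shows that $h_{\mathbf K}$ is free of $W$ for all $x,y$ iff the following hold at all values consistent with $x$:

- (i) $P(W\mid\mathbf K\setminus\{W\},do(x))=p(W\mid\mathbf K\setminus\{W\})$.
- (ii) $P(y\mid\mathbf K,do(x))$ is free of $W$.

If $W$ is m-separated from $F$ given $\mathbf K\setminus\{W\}$, then (i) follows by letting $F$ switch the intervention on. Conversely, suppose (i) holds in all causal models. Its left side does not involve the mechanism of $X$, so neither does its right side. Thus $W$ is independent of $F$ given $\mathbf K\setminus\{W\}$ in all causal models for $M^F$, and (F1) gives the m-separation.

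Statement (ii) is automatic if $Y\in\mathbf K$. Otherwise, note that the distributions of $\mathbf A$ under $do(x)$ are exactly those of causal models for $M|_{\mathbf A}$. By (F1), (ii) then always holds iff $W$ and $Y$ are m-separated there by $\mathbf K\setminus\{W,X\}$.

So $h_{\mathbf K}$ is always free of $W$ iff $W\notin Ess(\mathbf K)$. It therefore equals its conditional mean $h_{Ess(\mathbf K)}$, and (F4) extends this identity to $\mathcal N(M)$. ∎

For $C\in\mathbf A$, a directed path from $C$ to $Y$ in $\mathbf A$ avoids $Pa(C)$. Hence

$$C\in Ess(Fa(C)),\qquad Ess(Pa(C))=Pa(C).\tag{5}$$

**$\mathbf I$ is lossless.** By (4), $\varphi$ is a function of $\mathbf I_{\rm conf}\cup Fa(\mathbf A)$. Let $V\in\mathbf A\setminus\mathbf I_{\rm conf}$, with $C_0,\dots,C_r$ as in Definition 3.2. None of these nodes has a spouse. Put $\mathbf E_i=Ess(Fa(C_i))$. Up to terms free of $V$, the function $\varphi$ equals

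$$\sum_{i=0}^r h_{\mathbf E_i}-\sum_{i=1}^r h_{Pa(C_i)}.\tag{6}$$

If $V$ is redundant, this is $h_{\mathbf E_r}$, which is free of $V$. So $\varphi$ is a function of $\mathbf I$, and Lemma 3.2 applies.

**The margin of $\mathbf I$ determines the effect.** Let $\mathbf J$ consist of the redundant nodes and their children in $\mathbf A$. Suppose $C$ is the child $C_i$ of a redundant node. By (5), $C_{i-1}\in Pa(C)\subseteq Fa(C_{i-1})$. So $C_{i-1}$ is the topologically last parent of $C$, whichever redundant parent we started from.

Joining each such $C$ to its last parent turns $\mathbf J$ into a forest. Each redundant node is in the same tree as all its children in $\mathbf A$, and no root has a redundant parent. By induction, the parents of the nodes of a tree $\mathbf T$ with root $R$ lie in $\mathbf T\cup Pa(R)$. The factors of $\mathbf T$ in (1) therefore multiply to $p(\mathbf T\mid Pa(R))$. Summing out the redundant nodes leaves $p(\mathbf T\cap\mathbf I\mid Pa(R))$, where $Pa(R)\subseteq\mathbf I$. All other factors in (1) are functions of the margin of $\mathbf I$, by (F2). This proves part 1.

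**Every node of $\mathbf I$ occurs in some $\varphi$.** For $V\in\mathbf I_{\rm conf}$, this follows from Theorem 3.1, Lemma 3.2 and linearity.

Let $V\in\mathbf A\setminus\mathbf I_{\rm conf}$, and suppose that (6) is always free of $V$. An *instance* consists of a causal model for $M$, values $x,y$, and two configurations $\omega,\omega'$ that agree outside $V$. Independent products of instances, on product state spaces, are instances. For each set $\mathbf K\ni V$ occurring in (6), the maps sending an instance to $h_{\mathbf K}(\omega)$ and to $h_{\mathbf K}(\omega')$ are multiplicative and not identically zero. By Lemma B.4 and (5), $h_{\mathbf K}$ depends on exactly the nodes of $\mathbf K$. So these maps are pairwise distinct as $\mathbf K$ ranges over distinct sets.

By Dedekind's lemma, distinct nonzero multiplicative maps are linearly independent. Indeed, given a shortest relation $\sum_ia_i\chi_i=0$, choose $t$ with $\chi_1(t)\ne\chi_2(t)$. Then $\sum_ia_i(\chi_i(t)-\chi_1(t))\chi_i=0$ is a shorter one.

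Since (6) has the same value at $\omega$ and $\omega'$, its terms containing $V$ must cancel set by set. By (5), $\mathbf E_i=Pa(C_j)$ requires $j>i$. Hence $V\notin\mathbf E_r$, and the only possible matching is $\mathbf E_{i-1}=Pa(C_i)$ for all $i$. So $V$ is redundant.

Finally, suppose $X\in Fa(\mathbf A)\setminus\mathbf I_{\rm conf}$, and let $C$ be its last child in $\mathbf A$. The set $Ess(Fa(C))$ contains $X$ and $C$, so it is not the parent set of a node of $\mathbf A$. Its term in (4) cannot cancel, and the same argument shows that some $\varphi$ depends on $X$.

**Larger state spaces and generic distributions.** Suppose that $\varphi$ depends on $V$ at $p$. Enlarge the state spaces by splitting states into equally likely substates. Extend $\psi$ by summing over the substates of $y$ and averaging over those of $x$. The finite group that permutes the substates of each state preserves this target and the enlarged model. Since the $q_{\mathbf B}$ are determined by the distribution, the fixed points form a copy of the original model.

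At a fixed point, the efficient influence function is invariant, by uniqueness. For a finite group acting on a manifold, invariant tangent vectors are tangent to the fixed submanifold. So this function is the original $\varphi$, and it still depends on $V$.

Thus, on all sufficiently large state spaces, each $V\in\mathbf I$ admits $x,y$ and configurations $\omega,\omega'$, differing only at $V$, for which $\varphi(\omega)-\varphi(\omega')$ is not identically zero on the model. By (F3) and the inverse Fisher information formula, this difference is rational in the parameters. It vanishes only on a proper algebraic subset. Taking the union over $V\in\mathbf I$ and applying Lemma 3.2 proves part 2. ∎

### B.5 Proof for Lemma 3.3

The set $\mathbf V^*$ is ancestral in every MAG of $\mathcal P$. So the restriction of each such MAG belongs to the equivalence class of the margin.

In $M$, all edges between $\mathbf V^*$ and its complement are directed out of $\mathbf V^*$. Let $G^*$ be any ADMG with the m-separations of $M|_{\mathbf V^*}$, and form $G$ by substituting $G^*$ for $M|_{\mathbf V^*}$. Apply (F7) with $\mathbf V^*$ ordered first. The conditions for nodes in $\mathbf V^*$ are jointly equivalent in $G$ and $M$. For a later node, adding $\mathbf V^*$ to the ancestral set leaves its district unchanged and only strengthens the condition. These stronger conditions are identical in the two graphs. So $G$ and $M$ have the same m-separations.

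If $G^*$ is a MAG, then so is $G$. The MAGs of the margin are therefore exactly the restrictions of the MAGs of $\mathcal P$. Hence the marginal PAG is $\mathcal P|_{\mathbf V^*}$, and $M|_{\mathbf V^*}$ is canonical for it.

An identifying formula for $\mathcal P|_{\mathbf V^*}$ is also one for $\mathcal P$. Conversely, a causal model for $G^*$ extends to one for $G$ by making the other variables independent and uniform. Evaluating a formula for $\mathcal P$ at this extension gives a formula for $\mathcal P|_{\mathbf V^*}$.

Finally, $\mathbf V^*$ contains $Fa(\mathbf D)$ for every district $\mathbf D$ that meets $\mathbf A$. The corresponding spaces $\mathcal T_{\mathbf D}$ in Lemma B.3, their inner products and the derivatives of $\psi$ on them agree in the two models. So the efficient influence functions agree. ∎
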